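# Verifying Differential Privacy of Loop-Free Semialgebraic Programs with Gaussian Noise, up to Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy theorem for a Gaussian mechanism concerns all real inputs and all values of the privacy parameters. The existing procedure for almost deciding privacy under Gaussian noise treats finitely many inputs and outputs and one choice of parameters. We give an algorithm for the full statement. It applies to loop-free programs with a fixed number of real inputs and outputs, semialgebraic arithmetic, and Gaussian, Laplace or similar noise. The claim may quantify over an unbounded semialgebraic set of inputs and parameters, with a semialgebraic budget $E$ and an error $\delta$ that may be zero or exponentially small. Given $\eta>0$, the algorithm either refutes $(E,\delta)$-differential privacy or proves $(E+\eta,e^\eta\delta)$-differential privacy on the whole set. Rényi and concentrated privacy are treated similarly. Whether such a program has a finite pure privacy budget, or a finite concentrated privacy constant, is decidable with no slack. No number-theoretic conjecture is assumed. We give no complexity bound.

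## 1 Introduction

Differential privacy [13] requires that the output of a randomized program reveal little about any one input record. Proofs of this property are easy to get wrong, so one would like to check it automatically. The general problem is undecidable [1], and the known decidable classes are narrow.

Barthe et al. [1] decide privacy, for all values of the privacy parameter, for a class of Laplace programs with finitely many inputs and outputs. They leave infinite input and output sets open. Bhusal, Chadha, Sistla and Viswanathan [5] admit Gaussian noise. They prove almost decidability for loop-free programs with linear arithmetic, finite input and output domains, and fixed rational parameters. They propose three extensions: loops and nonlinear arithmetic, infinite domains, and parameters that range over an interval.

Say that a distribution $P$ is *$(E,\delta)$-close* to $Q$ if
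$$P(S)\le e^{E}Q(S)+\delta\quad\text{for all measurable }S. \tag{1}$$
A privacy theorem asserts (1) for the outputs on all adjacent inputs and for all parameter values, where $E$ and $\delta$ depend on the parameters. Typically $E$ is unbounded and $\delta$ becomes arbitrarily small, so no fixed numerical precision or tail cutoff is adequate. Symbolic methods meet two other obstacles. Gaussian integrals have no elementary closed form, and the theory of the reals with exponentiation is known to be decidable only conditionally [18].

**Contributions.** We introduce DiPReal, a class of loop-free programs with real inputs, outputs and parameters. Assignments and guards are semialgebraic. Samples have densities proportional to $se^r$, where $s$ and $r$ are semialgebraic and may depend on the state. A claim quantifies over a semialgebraic set. Its budget is semialgebraic, and its error is *admissible* (Section 2), for example $0$, $e^{-t}$ or a Gaussian tail. For these programs and claims we prove the following.

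1. An algorithm either refutes the claim $(E,\delta)$ or proves $(E+\eta,e^\eta\delta)$, for any given rational $\eta>0$. It also treats Rényi claims, uniformly in the order (Theorem 6).
2. Privacy up to unspecified constants is exactly decidable. This includes the existence of a finite pure budget and of a finite zCDP constant, and their least values are computable (Theorem 7).
3. Suppose the inputs affect only the means of Gaussian or Laplace samples. Then the slack can be made proportional to the claimed cost plus the cost of releasing all samples (Theorem 8). This keeps the answer informative as the budget tends to zero.

Up to slack, this gives the extensions to nonlinear arithmetic, real domains and parameter ranges asked for in [5]. The restrictions are hard to remove. Loops make the problem undecidable even with slack, and dropping either slack in the first result would decide equality of periods (Proposition 13).

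The algorithm computes no probabilities. It writes the claim in a logic with exponentials and volumes, and then searches for a proof from a fixed list of axioms. The work lies in showing that the search ends.

**Organization.** Section 2 fixes notation and Section 3 gives an example. Section 4 defines DiPReal. Section 5 derives the verification results from an approximate decision procedure for the logic, which Section 6 constructs. Section 7 treats the limits of the results. Related work and conclusions follow.

## 2 Preliminaries

A set or function is *semialgebraic* if it is defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients. Algorithms receive this formula. We write $\mathrm{Vol}$ for Lebesgue outer measure, with $\mathrm{Vol}(\mathbb R^0)=1$, and $a_+$ for $\max(a,0)$.

**Admissible functions.** These form the least class of functions $\mathbb R^k\to[0,\infty]$ that contains the nonnegative semialgebraic functions and all $e^r$ with $r$ semialgebraic, and is closed under:

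- sums, and products of finite-valued functions;
- reciprocals of functions with values in $(0,\infty)$;
- substitution of semialgebraic maps;
- integration over some of the variables.

Admissible functions are Borel, and are given by their defining expressions. One example is
$$(e^a-e^b)_+=\int \mathbf 1[b<y<a]\,e^y\,dy. \tag{2}$$

**Divergences.** If finite measures $P,Q$ have densities $p,q$ with respect to a common measure, then $\sup_S(P(S)-Q(S))=\int(p-q)_+$. For probability measures and $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
The integrand is $0$ if $p=0$, and $\infty$ if $p>0=q$. The divergence is nondecreasing in $\alpha$. Rényi privacy [19] bounds $D_\alpha$, and $\rho$-zCDP [6] requires $D_\alpha\le\rho\alpha$ for all $\alpha>1$.

**Valuations.** In an ordered field, $\mathcal O$ is the ring of *finite* elements, those bounded in absolute value by an integer. We write $a\approx b$ if $a-b$ is infinitesimal, $a\prec b$ if $a/b$ is infinitesimal, and $a\asymp b$ if $a/b$ and $b/a$ are finite. A *unit* is an element $\asymp1$. The natural valuation $v$ sends a nonzero element to its $\asymp$-class, and $v(F)$ is the value group of a subfield $F$. The standard part $\mathrm{st}$ takes values in $[-\infty,\infty]$. If $F$ is real closed and $v(t)\notin v(F)$, then $v(F(t))=v(F)\oplus\mathbb Zv(t)$.

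**Exponential fields.** The structure $\mathbb R_{\exp}$ is the real field with $\exp$, and $\mathbb R_{\mathrm{an},\exp}$ adds the restricted analytic functions. In an elementary extension of the latter, call a subfield *an-closed* if it contains $\mathbb R$, is real closed, and is closed under the restricted analytic functions. Such a field contains the exponentials of its finite elements and the logarithms of its positive units.

**Theorem 1** (van den Dries, Macintyre and Marker [12, §§3–5]). *Let $N$ be an elementary extension of $\mathbb R_{\mathrm{an},\exp}$ and let $F\subseteq N$ be an-closed.*

1. *$N$ is o-minimal.*
2. *If $F\langle t\rangle$ is the least an-closed field containing $F$ and $t$, then $v(F\langle t\rangle)$ is the divisible hull of $v(F(t))$.*
3. *If $F$ is closed under $\exp$ and $\log$, it is an elementary substructure of $N$.*

By o-minimality, definable functions of one variable are piecewise $C^2$, and definable sets over $\mathbb R$ are Borel [11].

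## 3 Motivating Example: A Parametric Claim for the Gaussian Sparse Vector Technique

The mechanism SVT-Gauss [5, 24] draws a Gaussian threshold $r_T$ with mean $0$ and standard deviation $2/\epsilon$. For $i=1,\dots,N$ it draws a Gaussian $r_i$ with mean $u_i$ and standard deviation $4/\epsilon$. It reports the first $i$ with $r_i\ge r_T$, if there is one. Inputs are adjacent if they differ by at most $1$ in each coordinate.

Theorem 1 of [5] quotes a guarantee for all $\epsilon>0$ and $0<\delta\le1/(N+1)$. For $N=9$ it includes the claim
$$E=\tfrac5{32}\epsilon^2+\tfrac{\sqrt5}2\,\epsilon\sqrt t,\qquad \delta=e^{-t}\qquad(\epsilon>0,\ t\ge3). \tag{3}$$

If inputs may have entries in $\{-1,0,1\}$, this claim fails for large $\epsilon$. On input $(0,\dots,0)$, the output $9$ has a probability $c>0$ independent of $\epsilon$. This output forces
$$X=3\sum_{i\le8}(r_T-r_i)+10(r_9-r_T)\ge0 .$$
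On the adjacent input $(1,\dots,1,-1)$, the Gaussian $X$ has mean $-34$ and variance $3536/\epsilon^2$. The output $9$ then has probability at most $e^{-17\epsilon^2/104}$. Fix $t\ge 3$ with $e^{-t}<c$. Since $17/104>5/32$, inequality (1) fails as $\epsilon\to\infty$.

This does not affect the experiments of [5], which use inputs in $\{0,1\}^N$ and fixed parameters. It shows what such checks can miss. The whole of (3), over all adjacent real inputs, is a single input to our algorithm.

## 4 Program Syntax and Semantics

### 4.1 Syntax of DiPReal programs

All variables are real. With $\mathbf x$ the tuple of variables, the statements are
$$S::=\ x\gets g(\mathbf x)\ \mid\ x\gets\mathsf{Sample}(s,r)\ \mid\ \mathsf{if}\ B(\mathbf x)\ \mathsf{then}\ S\ \mathsf{else}\ S\ \mid\ \mathsf{skip}\ \mid\ S;S .$$
Here $g$, $B$, $s(\mathbf x,z)\ge0$ and $r(\mathbf x,z)$ are semialgebraic. A sampling statement draws $z\in\mathbb R$ with density $se^r/Z$, where $Z(\mathbf x)=\int se^r\,dz$. We require $0<Z(\mathbf x)<\infty$ for all $\mathbf x$.

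Some variables hold public parameters $\pi$, some hold private inputs $u$, and the rest start at $0$. A designated tuple of $m$ variables is the output.

Gaussian and Laplace samples with state-dependent means and scales are special cases; a scale that is not positive is replaced by $1$. Their truncations, uniform and Cauchy samples, and the exponential mechanism over a finite set with semialgebraic scores can also be written. The language contains the DiPGauss programs of [5]. It also expresses a fixed number of steps of clipped noisy gradient descent on a semialgebraic loss, with only the last iterate released.

**Definition 1.** Let $\Theta$ be a semialgebraic set of triples $\theta=(\pi,u,u')$. Let $P_\theta$ and $Q_\theta$ be the output distributions on $(\pi,u)$ and $(\pi,u')$.

- A *DP claim* $(\Theta,E,\delta)$ has $E\ge0$ semialgebraic and $\delta$ finite-valued and admissible. It states that $P_\theta$ is $(E(\theta),\delta(\theta))$-close to $Q_\theta$ for all $\theta\in\Theta$. Its *$\eta$-weakening* has $E+\eta$ and $e^\eta\delta$ instead.
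- A *Rényi claim* $(\Theta,\alpha,R)$ has $\alpha>1$ and $R$ semialgebraic. It states that $D_{\alpha(\theta)}(P_\theta\|Q_\theta)\le R(\theta)$ for all $\theta\in\Theta$. Its *$\eta$-weakening* adds $\eta\alpha/(\alpha-1)$ to $R$.

The set $\Theta$ specifies both the adjacency relation and the parameter range. A parameter need not occur in the program. Thus zCDP is a Rényi claim in which $\alpha$ is a parameter. Likewise, $\mu$-Gaussian differential privacy [10] is a DP claim in which $E$ is a parameter. Its error $\mathbb E_{z\sim\mathcal N(0,1)}(1-e^{E-\mu z-\mu^2/2})_+$ is admissible by (2).

### 4.2 Semantics

Number the sampling statements $1,\dots,n$ in textual order, and let $z_i$ be the value drawn at statement $i$. If that statement is not reached, let $z_i$ be uniform on $(0,1)$. Whether it is reached, and in which state, depends semialgebraically on $\pi,u,z_1,\dots,z_{i-1}$. Hence the density $W(\pi,u,z)$ of the *sample vector* $z$, a product of $n$ conditional densities, is finite-valued and admissible. The output is a semialgebraic function $\mathsf{out}(\pi,u,z)$.

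The output distribution may have atoms and pieces of several dimensions, all moving with the input. The next lemma supplies usable densities.

**Lemma 2.** *For $i=1,2$, let $\mathsf{out}_i(\theta,z)\in\mathbb R^m$ be semialgebraic. Let $W_i(\theta,z)$ be finite-valued, admissible and integrable in $z\in\mathbb R^n$. Let $P_i$ be the image of $W_i\,dz$ under $\mathsf{out}_i(\theta,\cdot)$. One can compute admissible functions $p_i(\theta,\omega)$, with $\omega\in\mathbb R^{m+1}$, such that the following holds for every $\theta$. The $P_i$ have densities $h_i$ with respect to a σ-finite measure $\nu$, and*
$$\int G(h_1,h_2)\,d\nu=\int G(p_1,p_2)\,d\omega$$
*for every Borel $G\ge0$ with $G(0,0)=0$.*

*Proof.* Compute a cylindrical decomposition [3], in the coordinate order $(\theta,o,z)$, that partitions both graphs $\{o=\mathsf{out}_i(\theta,z)\}$. Let $D_1,D_2,\dots$ be the induced cells in the coordinates $(\theta,o)$. For fixed $\theta$, their fibres partition $\mathbb R^m$. A nonempty fibre of $D_j$ is parametrized by its $k_j$ free coordinates $\xi$, those in which the cell is a band and not a graph. Let $\nu$ be Lebesgue measure in $\xi$ on each fibre.

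Let $C$ be a cell of the $i$th graph above $D_j$. Its fibre is parametrized by $\xi$ and its free $z$-coordinates $y$, which together range over an open set. Write $z=\zeta_C(\theta,\xi,y)$. Since $z$ determines $o$, each $\zeta_C(\theta,\cdot)$ is injective. The images of these maps, over all cells of the graph, partition $\mathbb R^n$.

If $(\xi,y)$ has fewer than $n$ coordinates, the image is null and we discard $C$. Otherwise it has exactly $n$, and $\zeta_C(\theta,\cdot)$ is $C^1$ off a set of smaller dimension, whose image is null. Let $J_C$ be the absolute Jacobian determinant there. Extend $\zeta_C$ and $J_C$ by zero; both are semialgebraic. By change of variables, the density of $P_i$ on the fibre of $D_j$ is
$$h_{i,j}(\theta,\xi)=\sum_C\int W_i(\theta,\zeta_C)\,J_C\,dy .$$

Set $p_i(\theta,\omega)=h_{i,j}(\theta,\omega_1,\dots,\omega_{k_j})$ when $j<\omega_0<j+1$ and the unused coordinates lie in $(0,1)$. Set $p_i=0$ elsewhere. Placing these indicators inside the integrals shows that $p_i$ is admissible. ∎

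## 5 Checking Differential Privacy for DiPReal Programs

### 5.1 A logic with volumes

Let $s,t$ range over polynomials with rational coefficients, and $\beta$ over semialgebraic conditions. The formulas are
$$\varphi::=\beta\mid s\le e^t\mid e^t\le s\mid \varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall x\,\varphi\mid\exists x\,\varphi\mid s\le\mathrm{Vol}\{y:\varphi\}\mid\mathrm{Vol}\{y:\neg\varphi\}\le s ,$$
where $y$ is a tuple of variables. Quantifiers range over all of $\mathbb R$.

For rational $\lambda>0$, the *relaxation* $\varphi^\lambda$ multiplies the right side of every exponential or volume comparison by $\lambda$, at every level of nesting. Semialgebraic conditions are unchanged. After dividing by $\lambda$ where necessary, $\varphi^\lambda$ is again a formula. By induction, $(\varphi^\lambda)^\mu\Leftrightarrow\varphi^{\lambda\mu}$, and $\varphi^\lambda\Rightarrow\varphi^\mu$ whenever $\lambda\le\mu$.

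**Theorem 3.** *There is an algorithm* Decide *that, given a sentence $\varphi$ and a rational $\lambda>1$, halts and correctly asserts either that $\varphi$ is false or that $\varphi^\lambda$ is true.*

The proof is in Section 6. We first express privacy in the logic.

**Lemma 4.** *For an admissible $f$ one can compute formulas $[f\le t]$ and $[t\le f]$ and a natural number $c$ such that the following holds for $t\ge0$. The formulas have the indicated meanings. For $\lambda\ge1$, their relaxations imply $f\le\lambda^ct$ and $t\le\lambda^cf$ respectively.*

*Proof.* We use induction on $f$. The base cases and substitution are immediate. For products put
$$[fg\le t]:=\exists a,b\ge0\,([f\le a]\wedge[g\le b]\wedge ab\le t),$$
and reverse the three comparisons in parentheses to get $[t\le fg]$. Sums are treated in the same way. For reciprocals put
$$[1/f\le t]:=\exists a\ge0\,([a\le f]\wedge at\ge1),\qquad [t\le1/f]:=\exists a\ge0\,([f\le a]\wedge at\le1).$$
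For $\int f\,dy$ use
$$\mathrm{Vol}\{(y,a):\neg(a\le0\vee[f\le a])\}\le t\quad\text{and}\quad t\le\mathrm{Vol}\{(y,a):a>0\wedge[a\le f]\}.$$
After relaxation the first set contains $\{0<a<\lambda^{-c}f\}$, and the second lies in $\{0<a\le\lambda^cf\}$. So $c+1$ serves for the integral. ∎

**Lemma 5.** *Let $P_1,P_2$ be as in Lemma 2, and let $\delta(\theta)$ be finite-valued and admissible. One can compute formulas $\mathsf{Close}(\theta)$ and $\mathsf{Renyi}(\theta,\alpha,R)$ and a natural number $C$ such that, for all $\lambda\ge1$:*

1. *$\mathsf{Close}$ holds iff $P_1(S)\le P_2(S)+\delta$ for all $S$. Moreover, $\mathsf{Close}^\lambda$ implies $P_1(S)\le\lambda^C(P_2(S)+\delta)$ for all $S$.*
2. *For probability measures and $\alpha>1$, $\mathsf{Renyi}$ holds iff $D_\alpha(P_1\|P_2)\le R$. Moreover, $\mathsf{Renyi}^\lambda$ implies $D_\alpha(P_1\|P_2)\le R+\frac{\alpha}{\alpha-1}C\log\lambda$.*

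*Proof.* Take $p_1,p_2$ from Lemma 2; they are finite almost everywhere. Let $c$ serve for $p_1,p_2,\delta$ in Lemma 4.

(1) Let $\mathsf{Close}$ be $\exists d\ge0\,([d\le\delta]\wedge\mathrm{Vol}\{(\omega,t):\neg\chi\}\le d)$, where
$$\chi:=\ t\le0\ \vee\ \exists b\ge0\,([b\le p_2]\wedge[p_1\le t+b]).$$
The volume equals $\int(p_1-p_2)_+$, which gives the equivalence. For $t>0$, the formula $\chi^\lambda$ implies $p_1\le\lambda^ct+\lambda^{2c}p_2$. Hence $\mathsf{Close}^\lambda$ implies
$$\lambda^{-c}\int(p_1-\lambda^{2c}p_2)_+\le\lambda^{c+1}\delta .$$
Any $C\ge2c+1$ works.

(2) Let $\mathsf{Renyi}$ be $\exists d\,(d\le e^{(\alpha-1)R}\wedge\mathrm{Vol}\{(\omega,t):\neg\chi\}\le d)$. Now $\chi$ is the disjunction of $t\le0$, of $[p_1\le0]$, and of
$$\exists a,b\ \exists a',b'\ge0\,\big([p_1\le a']\wedge a'\le e^a\wedge e^b\le b'\wedge[b'\le p_2]\wedge e^{\alpha a-(\alpha-1)b}\le t\big).$$
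The volume equals $\int p_1^\alpha p_2^{1-\alpha}$. Put $k=(c+1)(2\alpha-1)+1$. For $t>0$, the formula $\chi^\lambda$ implies $p_1^\alpha p_2^{1-\alpha}\le\lambda^kt$. Hence $\mathsf{Renyi}^\lambda$ bounds the integral by $\lambda^{k+2}e^{(\alpha-1)R}$. Take $C=2c+5$. ∎

### 5.2 The VerifyClaim algorithm

The input is a program, a claim and a rational $\eta>0$.

1. For a DP claim, let $\varphi(\theta)$ be $\mathsf{Close}$ for $P_1=P_\theta$ and $P_2=e^EQ_\theta$. For a Rényi claim, let it be $\mathsf{Renyi}(\theta,\alpha(\theta),R(\theta))$ for $P_\theta$ and $Q_\theta$.
2. Choose a rational $\lambda>1$ with $\lambda^C\le1+\eta$.
3. Run Decide on $\forall\theta\,(\theta\notin\Theta\vee\varphi(\theta))$ and $\lambda$. Return Not_DP if it declares the sentence false, and DP otherwise.

**Theorem 6.** *On every DiPReal program, DP or Rényi claim, and rational $\eta>0$,* VerifyClaim *halts.*

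1. *If it returns* Not_DP*, the claim is false.*
2. *If it returns* DP*, the $\eta$-weakening of the claim is true.*

*Consequently, a true claim yields* DP *for every $\eta$, and a false claim yields* Not_DP *for all sufficiently small $\eta$. In particular, falsity of claims is semidecidable.*

*Proof.* Termination and the two items follow from Theorem 3 and Lemma 5, since $\lambda^C\le e^\eta$. A false claim fails strictly at some $\theta$, so its $\eta$-weakening fails there for all small $\eta$. ∎

### 5.3 Exact decisions and optimal constants

The quantifiers of the logic are unbounded, so they can absorb the slack.

**Theorem 7.** *Given a DiPReal program and a semialgebraic set $\Theta$, the following are decidable.*

1. *For a DP claim $(\Theta,E,\delta)$, is there a constant $c\ge1$ such that $(\Theta,E+c,c\delta)$ holds? For $E=\delta=0$, this asks whether the program is purely private with some finite budget.*
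2. *Is the program $\rho$-zCDP on $\Theta$ for some finite $\rho$?*
3. *Is there, for every constant $\delta>0$, a constant $E$ such that $(\Theta,E,\delta)$ holds?*

*The least pure budget and the least zCDP constant, when finite, can be computed to any precision. So can the least error $\delta^*$ for a given rational budget. Hence claims with constant rational $E$ and $\delta$ are decidable whenever $\delta\ne\delta^*$.*

*Proof.* Treat the unknown constants as extra coordinates of $\theta$. By Lemma 5, each question is then a sentence $\varphi$. In (2) we quantify only over $\alpha\ge2$; by monotonicity of $D_\alpha$ this changes $\rho$ by a factor of at most $2$.

In each case $\varphi^2$ implies $\varphi$. In (1), replace $c$ by $2^Cc+C$. In (2), replace $\rho$ by $\rho+C$. In (3), apply the relaxed sentence at $2^{-C}\delta$ and add $C$ to the budget. Thus Decide with $\lambda=2$ determines whether $\varphi$ is true.

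For the constants, run VerifyClaim on a rational candidate. The answer Not_DP shows that the optimum exceeds the candidate. The answer DP gives an upper bound close to the candidate:

- For a pure budget $E$, the bound is $E+\eta$.
- For an error $\delta$, we obtain $e^{-\eta}P_\theta(S)\le e^EQ_\theta(S)+\delta$. Hence $\delta^*\le\delta+\eta$.
- For a zCDP constant $\rho$, take $\eta=\gamma^2$. Then $D_\alpha\le(\rho+\gamma)\alpha$ for $\alpha\ge1+\gamma$. By monotonicity, the program is $(1+\gamma)(\rho+\gamma)$-zCDP.

Testing increasing candidates on a sufficiently fine grid approximates each optimum. ∎

The last sentence of the theorem extends the almost decidability theorem of [5] to real domains and parameter ranges.

### 5.4 Proportional slack

An additive slack says little where $E\ll\eta$. Call a program *additive* if its samples are Gaussian or Laplace and the input affects only their means. Precisely, the output, the scale of each sample, and whether each sample is drawn must be functions of $(\pi,z)$ alone. SVT-Gauss, Noisy Max and full-batch noisy gradient descent can be written this way.

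**Theorem 8.** *There is an algorithm that, given an additive DiPReal program, a DP claim $(\Theta,E,\delta)$ and a rational $\eta>0$, either correctly refutes the claim or certifies the following. For every $\theta\in\Theta$, if the sample vector on $u'$ is $(E_0,\delta_0)$-close to the sample vector on $u$, where $E_0,\delta_0\ge0$, then $P_\theta$ is*
$$\big((1+\eta)E+\eta E_0,\ (1+\eta)\delta+\eta\delta_0\big)\text{-close to }Q_\theta .$$

*Proof.* The sample vectors have densities $W=W_0e^r$ and $W'=W_0e^{r'}$, with $W_0$ admissible and $r,r'$ semialgebraic. By (2), the functions $(W-W')_+$, $(W'-W)_+$ and $e^E-1$ are admissible.

Let $\Delta^+$ and $\Delta^-$ be the images of $(W-W')_+dz$ and $(W'-W)_+dz$ under the common output map. Then $P_\theta-Q_\theta=\Delta^+-\Delta^-$, so the claim reads
$$\Delta^+(S)\le\Delta^-(S)+(e^E-1)Q_\theta(S)+\delta .$$
Run steps 2 and 3 of VerifyClaim on $\mathsf{Close}$ for $P_1=\Delta^+$ and $P_2=\Delta^-+(e^E-1)Q_\theta$. Either the claim is refuted, or for all $\theta\in\Theta$ and all $S$,
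$$P_\theta(S)-Q_\theta(S)\le\eta\Delta^-(S)+(1+\eta)\big((e^E-1)Q_\theta(S)+\delta\big).$$

Let $A$ be the set of $z$ with output in $S$ and $W'>W$. The hypothesis gives $\int_AW\ge e^{-E_0}\int_AW'-\delta_0$. Therefore
$$\Delta^-(S)=\int_A(W'-W)\le E_0\,Q_\theta(S)+\delta_0 .$$
Finally, Bernoulli's inequality gives $1+(1+\eta)(e^E-1)+\eta E_0\le e^{(1+\eta)E+\eta E_0}$. ∎

For example, the sample vector of SVT-Gauss is $(N\epsilon^2/32)$-zCDP. By [6] we may take $\delta_0=e^{-t}$ and $E_0=N\epsilon^2/32+\epsilon\sqrt{Nt/8}$. So for fixed $N$ and positive algebraic $a,b$, the claim $(a\epsilon^2+b\epsilon\sqrt t,\ e^{-t})$ can be checked for all $\epsilon,t>0$ with an arbitrarily small multiplicative slack in both components.

## 6 Approximating Sentences with Volumes

We now prove Theorem 3. We show that relaxations of true volume-free sentences are provable from simple axioms. We then bound integrals by explicit templates, and use these to remove volumes.

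### 6.1 Volume-free sentences

Let $T$ be the theory of real closed ordered fields $K$ with an increasing group isomorphism $\exp:(K,+)\to(K^{>0},\cdot)$ such that $\exp x\ge1+x$. It is recursively axiomatized and holds in $\mathbb R_{\exp}$.

In a model of $T$, a finite $x$ satisfies $(1+x/n)^n\le e^x\le(1-x/n)^{-n}$ for all large $n$. Hence $\mathrm{st}(e^x)=e^{\mathrm{st}(x)}$, and $\log a$ is finite exactly when $a$ is a unit. An infinite $w>0$ satisfies $\log w\le2\sqrt w\prec w$. It follows that, for any subfield $F$ and $a\in F$,
$$w>0\text{ infinite},\quad w'=|\log w-a|\neq0,\quad v(w')\notin v(F)\quad\Longrightarrow\quad w'\prec w. \tag{4}$$
Indeed, $w'\succ\log w$ would force $w'\asymp a$.

**Lemma 9.** *If a volume-free sentence $\varphi$ is true, then $T\vdash\varphi^\lambda$ for every rational $\lambda>1$.*

*Proof.* We adapt the embedding argument of [21] and [12, §4], preserving logarithms only up to infinitesimals.

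Let $\mathfrak c=|\mathbb R|$, and let $K,K'$ be $\mathfrak c^+$-saturated models of $T$. Fix a copy of $\mathbb R$ in each. A *match* is an ordered field isomorphism $\sigma:F\to F'$ over $\mathbb R$, between real closed subfields of cardinality $\mathfrak c$, such that
$$\text{for each }a\in F^{>0}\text{ there is }b\in F\text{ with }\log a\approx b\text{ and }\log\sigma a\approx\sigma b. \tag{5}$$
The identity on $\mathbb R$ is a match, and inverses of matches are matches. Since $\sigma$ preserves standard parts, (5) gives
$$\mathrm{st}(b-\log a)=\mathrm{st}(\sigma b-\log\sigma a)\qquad(a\in F^{>0},\ b\in F). \tag{6}$$
The condition in (5) holds for all positive units, and is preserved by products and rational powers. It therefore suffices to check it on elements whose valuations span $v(F)$.

We show that a match extends to any $x\in K$. Recall that the cut of an element over a real closed field determines the ordered field it generates. There are two basic extensions.

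(i) Suppose $y\notin F$ and $v(y-a)\in v(F)$ for all $a\in F$. Map $y$ to a realization of the corresponding cut, and take real closures. Polynomials over $F$ factor into linear factors and factors $(y-a)^2+c^2$. So the value group is unchanged, and we have a match.

(ii) Suppose $b\in F$ and $v(e^b)\notin v(F)$. Then every $b-\log a$ with $a\in F^{>0}$ is infinite. By (6), $e^b$ and $e^{\sigma b}$ realize corresponding cuts. Mapping one to the other gives a match with value group $v(F)\oplus\mathbb Qv(e^b)$.

By iterating (ii) and taking unions, we may assume that $F$ is *full*, meaning that $v(e^b)\in v(F)$ for all $b\in F$. By (6), $F'$ is then full too.

Suppose $x\notin F$, and put $y_0=x$. For as long as possible, choose $a_i\in F$ such that $w_i=|y_i-a_i|$ has $v(w_i)\notin v(F)$, and put $y_{i+1}=\log w_i$. Fullness gives $y_{i+1}\notin F+\mathcal O$. So $w_1,w_2,\dots$ are infinite, and $w_1\succ w_2\succ\cdots$ by (4).

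Consider a finite product $\mathfrak m=c\prod_lw_l^{r_l}$, with $c\in F^{>0}$ and rational exponents not all zero. Let $i$ be least with $r_i\ne0$. If $w_{i+1}$ is undefined, then $\mathfrak m=cw_i^{r_i}$ is not a unit. Otherwise, use (5) to choose $b\in F$ with $\log c\approx-r_ib$ and $\log\sigma c\approx-r_i\sigma b$. Then
$$\log\mathfrak m=r_i(y_{i+1}-b)+(\text{terms}\prec w_{i+1}). \tag{7}$$
We have $y_{i+1}-b=\pm w_{i+1}+(a_{i+1}-b)$, which is not $\prec w_{i+1}$ because $v(w_{i+1})\notin v(F)$. So $\log\mathfrak m$ is infinite and has the sign of $r_i(y_{i+1}-b)$. In particular, the $v(w_i)$ are $\mathbb Q$-linearly independent over $v(F)$.

If the sequence stops at $y_k$, add $y_k$ by (i). By independence, (ii) then adds $w_{k-1},\dots,w_0$ in turn, and hence $x$.

If it does not stop, let $y_0'\in K'$ realize the cut corresponding to that of $y_0$. Put $w_i'=|y_i'-\sigma a_i|$ and $y_{i+1}'=\log w_i'$. We check inductively that $y_i$ and $y_i'$ realize corresponding cuts. If so for $i$, then $v(w_i')\notin v(F')$. Given $b\in F$, choose $a\in F^{>0}$ with $a\asymp e^b$. By (6), $\sigma a\asymp e^{\sigma b}$. Hence
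$$y_{i+1}>b\iff w_i>a\iff w_i'>\sigma a\iff y_{i+1}'>\sigma b .$$

Applying (7) on both sides shows that corresponding monomials compare in the same way. A nonzero polynomial in the $w_i$ has the sign of its unique dominant term. So $w_i\mapsto w_i'$ extends $\sigma$ to the real closure of $F(w_0,w_1,\dots)$. This extension sends $\log w_i=a_{i+1}\pm w_{i+1}$ to $\log w_i'$, and is therefore a match.

Matches thus extend in both directions. By induction on a volume-free formula $\psi$,
$$K\models\psi(\bar a)\ \Longrightarrow\ K'\models\psi^\lambda(\sigma\bar a)$$
for every match $\sigma$ defined on $\bar a$. The exponential comparisons follow from (6) and $\lambda>1$, and the quantifiers from the extension property.

Take $K$ elementarily equivalent to $\mathbb R_{\exp}$, and $K'$ elementarily equivalent to an arbitrary model of $T$. Then $\varphi^\lambda$ holds in that model. The completeness theorem finishes the proof. ∎

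### 6.2 Bounding integrals by templates

Let $I$ be a bounded open interval. A *template of depth $0$* on $I$ is a function $A|x-a|^{-s}$ with $A\ge0$, $a\notin\bar I$ and $s\in\{0,\frac12,2\}$. A *template of depth $k+1$* is a function
$$\frac{m(\log|x-a|)}{|x-a|},$$
where $a\notin\bar I$ and $m$ has depth $k$ on the image of $I$.

An *$(n,\kappa)$-sandwich* of a function $f$ on $I$ cuts $I$ into at most $n$ open intervals, ignoring the cut points. On each piece it gives templates $m_i^-\le f\le m_i^+$ of depth at most $n$, such that
$$\sum_i\int m_i^+\le\kappa\sum_i\int m_i^- .$$

**Lemma 10.** *Let $f_\theta:I_\theta\to[0,\infty)$ be a family definable in $\mathbb R_{\exp}$, in which each $f_\theta$ and each open interval $I_\theta$ is bounded. For every $\kappa>1$ there is $n$ such that every $f_\theta$ has an $(n,\kappa)$-sandwich.*

*Proof.* Call $f$ *simple* on an interval if it is zero there, or if it is positive, continuous, monotone and bounded and one of the following holds:
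$$\sup f\le4\inf f,\qquad f^{-1/2}\text{ is convex},\qquad f^{-2}\text{ is concave}.$$
A *substitution* replaces $f$ by $\tilde f$, where $\tilde f(\log|x-a|)=f(x)|x-a|$ and $a$ lies outside the closed interval. Call $f$ *$k$-simple* if at most $k$ substitutions make it simple. This property passes to subintervals. Substitutions preserve integrals and boundedness, and pull sandwiches back to sandwiches. So the following two claims suffice.

*Claim 1. Simple functions have sandwiches of depth $0$ whose number of pieces depends only on $\kappa$.*

We may assume that $f$ is positive and nonincreasing on $(0,L)$. Fix $B\ge2$ with $1-2/B\ge\kappa^{-1/2}$. Where $f$ varies by a factor of at most $B^2$, boundedly many constant templates give a sandwich of ratio $\sqrt\kappa$. If $f$ varies by more, we split off a tail, on which $m^-=0$.

Suppose $h=f^{-1/2}$ is convex. Scale so that $h(0+)=1$, and take $x_0$ with $h(x_0)=B$. Put $\ell(x)=1+(B-1)x/x_0$. On $(0,x_0)$ we have $f\ge\ell^{-2}$, so $\int f\ge x_0/B$. On the tail $(x_0,L)$ we have $f\le\ell^{-2}$, a template with integral at most $x_0/(B(B-1))$.

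Suppose $h=f^{-2}$ is concave. Scale so that $h(L-)=B^2$, and take $x_0$ with $h(x_0)=1$. Then $x_0\le L/B^2$ and $\int f\ge L/B$. On the tail $(0,x_0)$ we have $f\le\ell^{-1/2}$, where $\ell$ is the chord of $h$. This is a template because $h(0+)>0$, and its integral is at most $2x_0$.

In both cases the tail template has integral at most $(2/B)\int f$. Hence $(1-2/B)\sum\int m_i^+\le\sqrt\kappa\sum\int m_i^-$, which proves Claim 1.

*Claim 2. For some $k$, every $I_\theta$ can be cut into at most $k$ intervals on which $f_\theta$ is $k$-simple.*

For fixed $k$ this is a first-order property of $\theta$. By compactness, it suffices to find some $k$ for each $\theta$ in each elementary extension $M$ of $\mathbb R_{\mathrm{an},\exp}$. By compactness again, it suffices to show the following. Every point $x\notin M$ of $I_\theta$, in an elementary extension $N$ of $M$, lies in an interval with endpoints in $M$ on which $f_\theta$ is $k$-simple for some $k$. Suppose that $x$ does not.

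*An infinite sequence of substitutions.* Start with $f_0=f_\theta$ and $y_0=x$. Suppose $f_i$ and $y_i\notin M$ arise from $i$ substitutions over $M$. Then $f_i$ is not simple on any $M$-interval around $y_i$.

By o-minimality, we can shrink to such an interval on which $f_i$ is positive and $C^2$ with $f_i'\ne0$. With $g=f_i/f_i'$, we can also arrange that one of
$$g'\ge-\tfrac12,\qquad g'\le-2,\qquad -2<g'<-\tfrac12$$
holds throughout. The identity $(f_i^s)''=sf_i^s(s-g')/g^2$ shows that the first two cases make $f_i$ simple. So the third holds. Thus $|g|$ grows at a rate between $\frac12$ and $2$ in the direction in which $f_i$ decreases.

Let $b$ be the endpoint at which $f_i$ is largest, and let $c$ be the limit of $|g|$ at $b$. If $c=0$, then $|g(y)|\le2|y-b|$. In that case $f_i(y)|y-b|^{1/2}$ does not decrease as $y$ approaches $b$, contradicting boundedness. So $c>0$.

Let $a_i$ lie outside the interval, at distance $c$ from $b$. Then $|g(y)|/|y-a_i|\in[\frac12,2]$. Define $f_{i+1}$ by the substitution at $a_i$, and put
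$$w_i=|y_i-a_i|,\qquad y_{i+1}=\log w_i,\qquad\gamma_i=|g(y_i)| .$$
Differentiating $\log f_{i+1}$ gives the second of the relations
$$\gamma_i\asymp w_i,\qquad 1/\gamma_{i+1}=|1-w_i/\gamma_i|\le1. \tag{8}$$

We have $v(w_i)\notin v(M)$. Otherwise $d<w_i<2d$ for some $d\in M$. On the corresponding subinterval $\log f_i$ varies by at most $2\log2$, so $f_i$ is simple there. By (8), the elements $w_1,w_2,\dots$ are therefore infinite. By (4), $w_1\succ w_2\succ\cdots$.

*The fields generated by the sequence.* Fix $j\ge1$. Let $H_j$ be the least an-closed subfield of $N$ that contains $M$ and $w_j$ and is closed under $\exp$. Call an an-closed field $F\supseteq M$ *good* if
$$\text{(a)}\ \ \log F^{>0}\subseteq F+\mathbb Qw_{j+1},\qquad\text{(b)}\ \ v(w_i)\notin v(F)\text{ for all }i>j .$$
The field $M$ is good. We show that $H_j$ is good.

Let $F$ be good, and let $t>0$ satisfy $\log t\in F+\mathbb Qw_{j+1}$ and $v(t)\notin v(F)$. By Theorem 1(2), each positive element of $F\langle t\rangle$ is $ct^ru$, with $c\in F^{>0}$, $r\in\mathbb Q$ and $u$ a unit of $F\langle t\rangle$. This gives (a) for $F\langle t\rangle$. If (b) failed at $i>j$, we would have
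$$a_{i+1}\pm w_{i+1}=\log w_i\in F+\mathbb Qw_{j+1}+\mathcal O .$$
Some element of $F$ would then have the valuation of $w_{j+1}$ or of $w_{i+1}$, which is impossible. So $F\langle t\rangle$ is good.

This step applies to $F=M$ and $t=w_j$. It also applies to any good $F$ and any $t=e^h\notin F$ with $h\in F$. To see this, suppose $t=cu$ with $c\in F^{>0}$ and $u$ a unit. Then $\log u$ is a finite element of $F+\mathbb Qw_{j+1}$, so it lies in $F$ by (b). This would put $u$, and hence $t$, in $F$.

Unions of chains of good fields are good. A maximal good subfield of $H_j$ containing $w_j$ is therefore closed under $\exp$, and equals $H_j$.

*The contradiction.* Since $w_i=\exp(a_{i+1}\pm w_{i+1})$, the fields $H_j$ increase with $j$, and $H_j$ contains $x,w_0,\dots,w_j$. Their union is closed under $\exp$ and, by (a), under $\log$. By Theorem 1(3) it contains $\gamma_0$, which is definable from $M$ and $x$.

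Choose $j$ with $\gamma_0\in H_j$. By (8), $H_j$ contains $\gamma_1,\dots,\gamma_{j+1}$. But $\gamma_{j+1}\asymp w_{j+1}$, contradicting (b). ∎

A definable approximation of the integral is not enough for our purpose, because its defining formula might not survive relaxation. Templates do survive it, since they can be evaluated without subtraction.

Describe a template by its *shape* (the depth, the side on which each centre $a$ lies, and $s$), by its coefficient $A$, and by the positive distance from each centre to its interval. Every such description gives a template.

**Lemma 11.** *Fix a shape and a rational $\kappa>1$. Let $X$ denote either the value of the template at a point of its interval, or its integral. One can compute a volume-free formula $\mathsf{Val}(t)$, whose other variables give the interval, the description and the point, and a rational $\mu>1$, such that $\mathsf{Val}(X)$ holds and $\mathsf{Val}^\mu(t)$ implies $X/\kappa\le t\le\kappa X$.*

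*Proof.* Represent a point by its distances $\ell,r>0$ to the left and right endpoints, and let $L$ be the length of the interval. Suppose the centre lies at distance $c$ to the left. Then $|x-a|=c+\ell$, and the substitution replaces $\ell,r,L$ by
$$\log\Big(1+\frac\ell c\Big),\qquad\log\Big(1+\frac r{c+\ell}\Big),\qquad\log\Big(1+\frac Lc\Big).$$
For a centre on the right, first exchange $\ell$ and $r$. At depth $0$ the integral is
$$AL,\qquad \frac{2AL}{\sqrt c+\sqrt{c+L}}\qquad\text{or}\qquad\frac{AL}{c(c+L)} .$$

So $X$ is $A$ times an expression in positive quantities that uses only $+$, $\times$, $/$, $\sqrt{\ }$ and $\log(1+\cdot)$. Each of these operations turns errors of a factor $\tau\ge1$ in its arguments into an error of a factor at most $\tau^2$.

Introduce an existential variable for each subexpression. Express the algebraic operations exactly, and express $t=\log(1+y)$ by
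$$(y\le1/q\ \wedge\ y-y^2\le t\le y)\ \vee\ (y>1/q\ \wedge\ 1+y\le e^t\ \wedge\ e^t\le1+y).$$
The true value satisfies this formula. Its relaxation by $\mu=1+q^{-2}$ forces a relative error of at most $2/q$. A sufficiently large integer $q$ is computable from $\kappa$ and the shape. ∎

### 6.3 Removing volumes

**Lemma 12.** *Given a formula $\varphi$ and a rational $\lambda>1$, one can enumerate a list of pairs $(\psi,\mu)$, with $\psi$ volume-free and $\mu>1$ rational, such that:*

- *every pair is sound: $\psi^\mu\Rightarrow\varphi^\lambda$ for all values of the free variables;*
- *some pair is complete: $\varphi\Rightarrow\psi$ for all values of the free variables.*

*Proof.* We use induction on $\varphi$. For a volume-free formula, list $(\varphi,\lambda)$. For a connective or quantifier, apply it to the listed formulas and take the least $\mu$.

For a volume comparison, replace the inner formula by each listed $\psi$ in turn, and replace $\lambda$ by $\min(\lambda,\mu)$. Both kinds of comparison are monotone in the inner formula. It therefore suffices to treat comparisons whose inner formula is volume-free.

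For these we use a second induction, on the number of bound variables. With no bound variables and inner formula $\psi$, the two comparisons can be replaced by
$$s\le0\vee(s\le1\wedge\psi)\qquad\text{and}\qquad s\ge1\vee(s\ge0\wedge\psi).$$

Otherwise, single out one bound variable $x$, and let $\theta$ be the free variables. Let $V_\tau(\theta,x)$ be the volume of the slice at $x$ when the inner formula is relaxed by $\tau$. By Tonelli's theorem the whole volume is $\int V_\tau\,dx$. Choose a rational $\kappa>1$ with $\kappa^5\le\lambda$.

*Upper bounds.* Here $\varphi$ says $\int V_1\,dx\le s$, and $V_\tau$ is nonincreasing in $\tau$. The second induction gives a list for the formula $V_1\le a$ and the factor $\kappa$. For each pair $(\chi,\mu)$ in it, put
$$f_\tau(\theta,x)=\inf\{a\ge0:\chi^\tau(\theta,x,a)\}.$$
Then $V_\lambda\le V_\kappa\le\kappa f_\mu$, and $f_1\le V_1$ for a complete pair. The condition $f_1\le a$ is expressed by the volume-free formula $\forall a'>a\ \exists a''\in[0,a']\ \chi(a'')$. Its relaxation by $\tau$ expresses $f_\tau\le a$.

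For each $n$, let $\Psi_n$ say:

> For every $R>0$, the interval $(-R,R)$ can be cut into at most $n$ intervals carrying templates $m_i$ of depth at most $n$, such that $\min(f_1,R)\le m_i$ on each piece and $\sum\int m_i\le\kappa s$.

The choice of shapes is a finite disjunction. The values and integrals of the templates are introduced existentially by Lemma 11. So $\Psi_n$ is a volume-free formula. List it with a rational $\mu'\in(1,\mu]$ small enough for all these uses of Lemma 11.

If $\Psi_n^{\mu'}$ holds, then for every $R$ there are templates with $\min(f_\mu,R)\le\kappa m_i$ and $\sum\int m_i\le\kappa^2s$. Letting $R\to\infty$ gives
$$\int V_\lambda\le\kappa\int f_\mu\le\kappa^4s\le\lambda s .$$
So the pair is sound.

Now let $\chi$ be complete. Apply Lemma 10 to $\min(f_1,R)$ on $(-R,R)$, as a family in $(\theta,R)$. It gives a single $n$ such that there are always upper templates with $\sum\int m_i^+\le\kappa\int V_1$. For this $n$, $\varphi\Rightarrow\Psi_n$.

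*Lower bounds.* Here $\varphi$ says $s\le\int V_1\,dx$, and $V_\tau$ is nondecreasing in $\tau$. For each $(\chi,\mu)$ in the list for $a\le V_1$ and $\kappa$, put $f_\tau=\sup(\{0\}\cup\{a:\chi^\tau\})$. Then $f_\mu\le\kappa V_\lambda$, and $V_1\le f_1$ for a complete pair. The condition $a\le f_1$ is expressed by $\forall a'\in[0,a)\ \exists a''>a'\ \chi(a'')$, whose relaxation by $\tau$ expresses $a\le f_\tau$.

Let $\Psi_n$ say:

> Either $s\le0$, or for some $R>0$ the interval $(-R,R)$ can be cut into at most $n$ intervals carrying templates $m_i\le f_1$ of depth at most $n$, with $s\le\kappa^2\sum\int m_i$.

List it with $\mu'$ chosen as before. For $s>0$, its relaxation gives $m_i\le\kappa f_\mu$ and
$$s\le\kappa^3\sum\int m_i\le\kappa^5\int V_\lambda .$$
So the pair is sound.

Let $\chi$ be complete and suppose $0<s\le\int V_1$. By monotone convergence, some $R$ satisfies $\int_{-R}^R\min(f_1,R)\ge s/\kappa$. The lower templates of Lemma 10 then witness $\Psi_n$, with $n$ independent of $\theta$ and $R$. ∎

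The enumeration never needs to know which pair is complete. Thus the noneffective use of compactness in Lemma 10 does no harm.

*Proof of Theorem 3.* Define a dual formula $\varphi^*$ by negating semialgebraic conditions, exchanging $\wedge$ with $\vee$ and $\forall$ with $\exists$, and setting
$$\begin{aligned}
(s\le e^t)^*&=\exists s'<s\ (e^t\le s'), & (s\le\mathrm{Vol}\{y:\varphi\})^*&=\exists s'<s\ (\mathrm{Vol}\{y:\neg\varphi^*\}\le s'),\\
(e^t\le s)^*&=\exists s'>s\ (s'\le e^t), & (\mathrm{Vol}\{y:\neg\varphi\}\le s)^*&=\exists s'>s\ (s'\le\mathrm{Vol}\{y:\varphi^*\}).
\end{aligned}$$
By induction, $(\varphi^*)^\tau\Leftrightarrow\neg\varphi^{1/\tau}$ for every rational $\tau>0$.

Choose a rational $\tau>1$ with $\tau^2\le\lambda$. To *search* on a sentence $\xi$, enumerate the list of Lemma 12 for $(\xi,\tau)$ together with all proofs from $T$. Stop when some listed $\psi^\mu$ is proved. If the search stops, then $\xi^\tau$ is true by soundness. If $\xi$ is true, then the formula $\psi$ of a complete pair is true, and the search stops by Lemma 9.

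Decide searches on $\varphi^\tau$ and on $(\varphi^\tau)^*$ in parallel. One of these sentences is true, so at least one search stops. If the first stops, then $\varphi^{\tau^2}$ is true, and hence so is $\varphi^\lambda$. If the second stops, then $((\varphi^\tau)^*)^\tau$ is true, and this sentence is equivalent to $\neg\varphi$. ∎

## 7 Limits of Verification

Volumes of bounded semialgebraic sets are periods. Deciding whether two periods are equal is a problem posed by Kontsevich and Zagier [16], and we know of no unconditional algorithm for it.

**Proposition 13.**

1. *Suppose Theorem 6 held for DP claims with the weakening $(E+\eta,\delta)$, or with the weakening $((1+\eta)E,e^\eta\delta)$. Then equality of the volumes of semialgebraic sets $A,B\subseteq[0,1]^n$ would be decidable.*
2. *Theorem 6 fails if unrestricted while loops are added, with nonterminating runs producing no output.*

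*Proof.* (1) Using uniform samples, write a program with Boolean output that returns $0$ on input $0$. On input $1$, let it return $1$ with probability $a=(1+\mathrm{Vol}\,A-\mathrm{Vol}\,B)/2$. For the pair $(u,u')=(1,0)$ and any $E\ge0$, the claim $(E,\frac12)$ holds iff $a\le\frac12$. The first weakening would therefore decide $\mathrm{Vol}\,A\le\mathrm{Vol}\,B$, and by symmetry equality.

For the second, let the program report whether a uniform point lies in $A$ on input $0$, and whether it lies in $B$ on input $1$. The claim $(0,0)$ is its own weakening, and it holds iff the volumes agree.

(2) Simulate a counter machine and then print the Boolean input; compare [1]. If the machine does not halt, the claim $(0,0)$ holds. If it halts, $(\eta,0)$ fails for every $\eta$. ∎

## 8 Related Work

The closest results are [5] and [1]. The procedure of [5] truncates tails and integrates numerically at one parameter value. The procedure of [1] is exact, covers all values of one parameter, and allows restricted loops and discrete Laplace noise. It requires finite inputs and outputs and excludes Gaussians.

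The automata of [7, 8] read real streams of unbounded length, which our programs cannot do. They use Laplace noise and comparisons, and the question decided for them is pure privacy up to an unspecified constant. That formulation suggested Theorem 7. Accuracy of programs with real inputs is studied in [2], where some results assume Schanuel's conjecture. Tools such as CheckDP [23] search for proofs and counterexamples without a completeness guarantee.

Allowing two overlapping answers is the idea of δ-decidability, due to Gao, Avigad and Clarke [14]. Their theorem, like the approximate axiomatization of Platzer and Qian [20], concerns bounded quantifiers. Exact decidability of $\mathbb R_{\exp}$ follows from Schanuel's conjecture [18, 4].

The extension steps in Lemma 9 and the valuation argument in Lemma 10 follow the methods of Ressayre [21] and of [12]. Estimating integrals through $f/f'$ is classical in Hardy fields [22], and iterated shifted logarithms occur in the preparation theorem of Lion and Rolin [17]. Karpinski and Macintyre [15] approximate volumes by first-order formulas with additive error, which does not suffice when $\delta$ tends to zero. Cluckers and Miller [9] integrate globally subanalytic functions exactly, but that class does not contain the Gaussian density.

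## 9 Conclusions and Future Work

For loop-free DiPReal programs, a privacy claim in the sense of Definition 1 can be refuted, or proved up to any prescribed slack, over all real inputs and parameters at once. The existence of a finite pure or concentrated privacy constant is decidable exactly.

These are decidability results. The algorithm is a proof search, we have no bound on its running time, and we have not implemented it. Explicit bounds in Lemma 10 would be a first step toward a complexity bound. It also remains open which Gaussian programs can be verified for all input lengths simultaneously.
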